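# A CLOSED CONVEX SET IN A BANACH SPACE CARRIES A STRONGLY PSEUDOMONOTONE OPERATOR ONLY IF IT CARRIES A STRONGLY MONOTONE ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed convex subsets $C$ of a real Banach space $E$ on which a strongly pseudomonotone equilibrium problem can be posed, for bifunctions that vanish on the diagonal and have subgradients in $E^*$ there. From any strongly pseudomonotone operator $C\to E^*$, with no continuity or boundedness assumed, we construct a monotone operator of linear growth on $E$ that is strongly monotone on $C$. This gives a criterion involving only finite subsets of $C$. On bounded sets the construction also works for weaker moduli. If $C$ has an interior point and $E$ is a Banach lattice, such a problem exists exactly when $E$ has an equivalent 2-uniformly convex and uniformly smooth norm. We also obtain exact answers for several sets with empty interior.

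*Key words and phrases.* Equilibrium problem, strongly pseudomonotone, strongly monotone, Banach space, cotype, law of demand.

2020 *Mathematics Subject Classification.* Primary: 47H05. Secondary: 46B20, 47J20, 90C33.

## 1. Introduction

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. Given $f:C\times C\to\mathbb R$, the Equilibrium Problem (EP) of Blum and Oettli [2] asks for $x^*\in C$ with

$$f(x^*,y)\ge0\quad\text{for all }y\in C. \tag{1.1}$$

We call $f$ *admissible* if, for each $x\in C$, we have $f(x,x)=0$ and there is $g(x)\in E^*$ with

$$f(x,y)\ge\langle g(x),y-x\rangle\quad\text{for all }y\in C. \tag{1.2}$$

Subgradient methods for (1.1) work with these functionals. They exist when $f(x,\cdot)$ vanishes at $x$ and extends to a lower semicontinuous convex function that is finite near $x$. The choice $f(x,y)=\langle Ax,y-x\rangle$ gives the Variational Inequality Problem for an operator $A:C\to E^*$.

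Many convergence theorems assume that $f$ is *strongly pseudomonotone*, that is, for some $\gamma>0$ and all $x,y\in C$,

$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2. \tag{1.3}$$

In 2018, Hieu [6] treated such problems in Hilbert spaces under a Lipschitz-type condition. Vinh and Gibali [16] then gave gradient-type methods that avoid this condition. Oyewole, Abass and Mewomo [13] passed to Banach spaces with a totally relaxed subgradient extragradient scheme. They impose (1.3) on the bifunction and, separately, require $E$ to be 2-uniformly convex and uniformly smooth. This raises a question: *how much geometry is already contained in (1.3), and on which feasible sets can it hold at all?*

Answers are known under stronger hypotheses. In 1991, Xu [17] characterized 2-uniform convexity by strong monotonicity of the duality mapping. Borwein, Guirao, Hájek and Vanderwerff [4] showed that a uniformly convex function on $E$ bounded above by $\|\cdot\|^2$ exists exactly when $E$ has an equivalent 2-uniformly convex norm. For functions on convex sets, see Grelier and Raja [5]. In 2025, Borchard and Wachsmuth [3] proved that a Lipschitz strongly monotone operator on $E$ makes $E$ isomorphic to a Hilbert space.

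These results start from inequalities that can be added and averaged. Condition (1.3) is only an implication, and it is not preserved by sums. Nor can it always be turned into monotonicity by rescaling (Remark 3.10).

In this paper we show that (1.3) nevertheless allows no more feasible sets than strong monotonicity does. If $C$ carries an admissible strongly pseudomonotone bifunction, then it carries a strongly monotone operator of linear growth (Theorem 3.9). No reflexivity, interior point, continuity or boundedness is assumed. To our knowledge this is new even when $C=E$.

The central idea comes from economics. Pseudomonotonicity is a form of the weak axiom of revealed preference (see [8]). Hildenbrand [7] showed that a demand function obeying this axiom becomes monotone when averaged over a nonincreasing income density. We average normalized functionals along rays in the same spirit. To make this possible, we first modify them near the origin so that they are bounded and still obey the axiom. An area estimate then shows that the modulus survives the averaging.

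Section 2 collects definitions and known results. Section 3 contains the construction and the main theorems. Section 4 applies them to concrete spaces and sets, and Section 5 concludes.

## 2. Preliminaries

We write $B_E$ for the closed unit ball of $E$ and $B(x,\varepsilon)$ for an open ball. For an operator $W$ with values in $E^*$, put

$$\Delta_W(x,y)=\langle Wx-Wy,x-y\rangle .$$

We say that $W$ has *linear growth* if $\|Wx\|\le K(1+\|x\|)$ for some $K$.

A *modulus* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and satisfies $\psi(t)=O(t^2)$ as $t\to0$. Examples are $\gamma t^r$ with $\gamma>0$ and $r\ge2$. On a set $D\subset E$, an operator $A$ is called (compare [10])

(i) *monotone*, if $\Delta_A(x,y)\ge0$ for all $x,y\in D$;

(ii) *strongly monotone*, if $\Delta_A(x,y)\ge\kappa\|x-y\|^2$ for some $\kappa>0$ and all $x,y\in D$;

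(iii) *$\psi$-pseudomonotone*, if for all $x,y\in D$,
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\psi(\|x-y\|);$$

(iv) *strongly pseudomonotone*, if (iii) holds with $\psi(t)=\gamma t^2$ for some $\gamma>0$.

Clearly (ii) implies (iv). We use the following known results.

**Lemma 2.1** ([17])**.** *If $E$ is 2-uniformly convex, every selection $J$ of the normalized duality mapping is strongly monotone. Moreover, there is $\nu>0$ such that, for all $x,y\in E$,*
$$\phi(x,y):=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2\ge\nu\|x-y\|^2 .$$

**Lemma 2.2.** *Let $S$ be a nonempty compact convex subset of a finite-dimensional space $F$. Let $T$ assign to each $x\in S$ a nonempty convex subset of $B_{F^*}$, and suppose that its graph is closed. Then there are $x\in S$ and $\xi\in T(x)$ with $\langle\xi,v-x\rangle\ge0$ for all $v\in S$.*

This is Kakutani's theorem [9] applied to $(x,\xi)\mapsto(\operatorname{argmin}_S\xi)\times T(x)$.

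**Lemma 2.3** ([11])**.** *Let $Y$ be a metric space and $P$ a compact metric space. A map from $Y$ to the nonempty subsets of $P$ whose graph is closed in $Y\times P$ has a Borel selection.*

**Lemma 2.4.** (a) ([14]) *If $E$ has no type larger than $1$, then it contains a $2$-isomorphic copy of $\ell_1^N$ for every $N$.*

(b) ([12, Sections 1.d and 1.f]) *A Banach lattice with cotype $2$ and type larger than $1$ has an equivalent norm that is both 2-uniformly convex and uniformly smooth.*

(c) ([15]) *A space of martingale cotype $2$, in particular a UMD space of cotype $2$, has an equivalent 2-uniformly convex norm.*

Finally, for a symmetric matrix $(c_{ij})$, any operator $W$ satisfies

$$\sum_{i,j}c_{ij}\Delta_W(x_i,x_j)=2\sum_i\Big\langle Wx_i,\sum_jc_{ij}(x_i-x_j)\Big\rangle. \tag{2.1}$$

## 3. Main Result

We first work in a normalized situation. The general case is reduced to it in Theorem 3.8.

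**Assumption 3.1.** The set $Q\subset E$ is bounded, closed and convex, $0\in Q$, and $D$ is a dense subset of $Q$. The modulus $\psi$ satisfies $\psi(t)\le t^2$ on $[0,1]$. The operator $A:D\to E^*$ has the following properties:

N1. $\|Ax\|\le1$ for $x\in D$;

N2. $\langle Ax,x\rangle\ge\psi(\|x\|)$ for $x\in D$;

N3. $A$ is $\psi$-pseudomonotone on $D$.

We put $R=1/\psi(1/4)$, so that $R\ge16$.

**Construction 3.2.**

**Step 0.** For $x\in Q$, let
$$T(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{conv}}^{\,w^*}A\big(D\cap B(x,\varepsilon)\big).$$

**Step 1.** Fix a finite-dimensional subspace $F\subset E$. Put
$$Q_F=Q\cap F,\qquad H=\operatorname{conv}\big(Q_F\cup R^{-1}B_F\big),$$
and let $m$ be the Minkowski functional of $H$ in $F$. Split $Y=\{y\in F:\|y\|>1/R\}$ into the Borel sets
$$Y_1=\{y\in Q_F:\|y\|\ge1/4\},\qquad Y_2=(Y\cap H)\setminus Y_1,\qquad Y_3=F\setminus H.$$

**Step 2.** Let $y\in Y\cap H$ and $p\in F^*$. A *witness* for $(y,p)$ is a pair $x\in Q_F$, $\xi\in T(x)$ such that

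$$y\in\operatorname{conv}\big(\{x\}\cup R^{-1}B_F\big), \tag{3.1}$$

$$v\in Q_F,\ \langle p,v\rangle>1\ \Longrightarrow\ \langle\xi,v-x\rangle\ge0. \tag{3.2}$$

For $y\in Y$, let $\Xi(y)$ consist of those $p\in F^*$ with $\langle p,y\rangle=1$ and $\|p\|\le R$ for which

- $p=\xi|_F/\langle\xi,y\rangle$ for some $\xi\in T(y)$, if $y\in Y_1$;
- $(y,p)$ has a witness, if $y\in Y_2$;
- $\langle p,v\rangle\le m(v)/m(y)$ for all $v\in F$, if $y\in Y_3$.

**Step 3.** Choose a Borel selection $p(y)\in\Xi(y)$ on $Y$.

**Step 4.** Define $V_F:F\to F^*$ by $V_F0=0$ and

$$V_Fx=\int_0^{R\|x\|}p(x/s)\,ds,\qquad x\ne0. \tag{3.3}$$

Lemma 3.5 below shows that Step 3 is possible.

**Lemma 3.3.** *The sets $T(x)$ are nonempty convex subsets of $B_{E^*}$, and the graph of $T$ is closed for the product of the norm and weak\* topologies. For $x,z\in Q$, $\xi\in T(x)$ and $\zeta\in T(z)$,*

$$\langle\xi,x\rangle\ge\psi(\|x\|), \tag{3.4}$$

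$$\langle\xi,z-x\rangle>0\ \Longrightarrow\ \langle\zeta,z-x\rangle\ge\psi(\|z-x\|). \tag{3.5}$$

*Proof.* The sets intersected in Step 0 are nested, nonempty, convex and weak\* compact. The one with parameter $\varepsilon$ contains $T(x')$ whenever $\|x'-x\|<\varepsilon$. This proves the first sentence.

Inequality (3.4) is trivial for $x=0$. If $0<\varepsilon<\|x\|$ and $x'\in D\cap B(x,\varepsilon)$, then N1 and N2 give $\langle Ax',x\rangle\ge\psi(\|x\|-\varepsilon)-\varepsilon$. Pass to the closed convex hull and let $\varepsilon\to0$.

For (3.5), let $\delta=\langle\xi,z-x\rangle>0$ and $\varepsilon<\delta/4$. There is $x'\in D\cap B(x,\varepsilon)$ with $\langle Ax',z-x\rangle>\delta/2$. Every $z'\in D\cap B(z,\varepsilon)$ then satisfies $\langle Ax',z'-x'\rangle>0$. By N3 and N1,
$$\langle Az',z-x\rangle\ge\psi(\|z-x\|-2\varepsilon)-2\varepsilon .$$
The same inequality holds for $\zeta$, and we let $\varepsilon\to0$. $\square$

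**Lemma 3.4.** *Let $u,v\in\frac12Q$ be nonzero, with norms at most $1/2$. For $\xi\in T(u)$ and $\eta\in T(v)$,*
$$\min\left\{\frac{\langle\xi,v\rangle}{\langle\xi,u\rangle},\frac{\langle\eta,u\rangle}{\langle\eta,v\rangle}\right\}\le1-\psi\Big(\frac{\|u-v\|}2\Big).$$

*Proof.* The denominators are positive by (3.4). Put $\sigma=\psi(\|u-v\|/2)\in[0,1]$, and suppose that both quotients exceed $1-\sigma$. Since $0$ and $u+v$ belong to $Q$, so does $z=\frac{1+\sigma}2(u+v)$. We have
$$\langle\xi,z\rangle>\frac{(1+\sigma)(2-\sigma)}2\langle\xi,u\rangle\ge\langle\xi,u\rangle,$$
and likewise $\langle\eta,z-v\rangle>0$. Thus $\|z-u\|$ and $\|z-v\|$ are positive, and one of them is at least $\|u-v\|/2$. For $\zeta\in T(z)$, (3.5) gives
$$\sigma<\psi(\|z-u\|)+\psi(\|z-v\|)\le\langle\zeta,2z-u-v\rangle=\sigma\langle\zeta,u+v\rangle\le\sigma,$$
a contradiction. $\square$

**Lemma 3.5.** *The map $\Xi$ has a Borel selection. Every selection satisfies*

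$$\min\{\langle p(y),y'\rangle,\langle p(y'),y\rangle\}\le1\quad\text{for all }y,y'\in Y. \tag{3.6}$$

*Proof.* We first show that $\Xi(y)\neq\emptyset$. For $y\in Y_1$ and $\xi\in T(y)$, (3.4) gives $\langle\xi,y\rangle\ge1/R$. Hence $p=\xi|_F/\langle\xi,y\rangle$ belongs to $\Xi(y)$. Note that $(y,\xi)$ is a witness for $(y,p)$. For $y\in Y_3$, use the Hahn–Banach theorem together with $m(y)>1$ and $m\le R\|\cdot\|$.

Let $y\in Y_2$. Since $\|y\|>1/R$, the points $x\in F$ satisfying (3.1) form the set
$$\Sigma=\{y+\mu(y-b):\mu\ge0,\ b\in R^{-1}B_F\}.$$
This is a translate of a closed convex cone. It does not contain $0$, and it meets $Q_F$ because $y\in H$. Apply Lemma 2.2 to the restrictions to $F$ of the functionals in $T$. We obtain $x\in\Sigma\cap Q_F$ and $\xi\in T(x)$ with $\langle\xi,v-x\rangle\ge0$ on $\Sigma\cap Q_F$.

The convex set
$$\Lambda=\{v\in Q_F:\langle\xi,v-x\rangle<0\}$$
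is therefore disjoint from $\Sigma$, and it contains $0$ by (3.4). As $F$ is finite-dimensional, some nonzero $p\in F^*$ satisfies $\sup_\Lambda p\le\inf_\Sigma p$. Since $p$ is bounded below on $\Sigma$, we have $\langle p,y-b\rangle\ge0$ for all $b\in R^{-1}B_F$. That is, $\langle p,y\rangle\ge\|p\|/R>0$. Normalize so that $\langle p,y\rangle=1$. Then $\|p\|\le R$, and $p\le1$ on $\Lambda$, which is (3.2). So $p\in\Xi(y)$.

Next, for each $i$ the graph of $\Xi|_{Y_i}$ is closed in $Y_i\times RB_{F^*}$. For $i=3$ this follows from continuity of $m$. For $i=1,2$ it follows from compactness of the graph of $T$ over $Q_F$, since the formula for $p$ and conditions (3.1) and (3.2) pass to limits. Lemma 2.3, applied on each $Y_i$, gives a Borel selection.

It remains to prove (3.6). We may assume $m(y)\ge m(y')$. If $y\in Y_3$, then $\langle p(y),y'\rangle\le m(y')/m(y)\le1$. Otherwise both points lie in $H$, and there are witnesses $(x,\xi)$ for $(y,p(y))$ and $(x',\xi')$ for $(y',p(y'))$. Both $x$ and $x'$ are nonzero by (3.1).

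Suppose that (3.6) fails. Since $p(y)\le1$ on $R^{-1}B_F$ and $\langle p(y),y'\rangle>1$, condition (3.1) for $y'$ gives $\langle p(y),x'\rangle>1$. Choose $\lambda\in(0,1)$ with $\langle p(y),\lambda x'\rangle>1$. As $\lambda x'\in Q_F$, (3.2) and (3.4) yield
$$\lambda\langle\xi,x'\rangle\ge\langle\xi,x\rangle>0 .$$
Hence $\langle\xi,x'-x\rangle>0$. By symmetry $\langle\xi',x-x'\rangle>0$, which contradicts (3.5). $\square$

The next lemma is the averaging step. Its proof resembles the area proof of Young's inequality.

**Lemma 3.6.** *The operator $V=V_F$ is positively homogeneous and monotone on $F$, and*

$$\langle Vx,x\rangle=\tfrac12R^2\|x\|^2,\qquad\|Vx\|\le R^2\|x\|. \tag{3.7}$$

*If $x,y\in Q_F$ satisfy*

$$\|x\|,\|y\|\in[7/8,9/8],\qquad\|x-y\|\le\frac1{4R}, \tag{3.8}$$

*then*

$$\Delta_V(x,y)\ge\tfrac12\psi\big(\|x-y\|/24\big). \tag{3.9}$$

*Proof.* Homogeneity follows by a change of variable in (3.3). The relations $\langle p(x/s),x\rangle=s$ and $\|p(x/s)\|\le R$ give (3.7), and hence $\Delta_V(x,0)\ge0$.

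Let $x,y\in F$ have norms $a,b>0$. On the rectangle $\Omega=(0,Ra)\times(0,Rb)$, put
$$\alpha(s)=\langle p(x/s),y\rangle,\qquad\beta(t)=\langle p(y/t),x\rangle,$$
$$S_1=\{(s,t)\in\Omega:t<\alpha(s)\},\qquad S_2=\{(s,t)\in\Omega:s<\beta(t)\}.$$
These Borel sets are disjoint, by (3.6) applied to $x/s$ and $y/t$. Write $|\cdot|$ for area. Since $\alpha\le Rb$,
$$|S_1|=\int_0^{Ra}\max\{\alpha(s),0\}\,ds\ge\langle Vx,y\rangle .$$
Likewise $|S_2|\ge\langle Vy,x\rangle$. With $G=\Omega\setminus(S_1\cup S_2)$, we obtain

$$\Delta_V(x,y)\ge\frac{R^2}2(a^2+b^2)-\big(R^2ab-|G|\big)=\frac{R^2}2(a-b)^2+|G|. \tag{3.10}$$

Thus $V$ is monotone.

Now let $x,y\in Q_F$ satisfy (3.8), with $d=\|x-y\|>0$. Put $\sigma=\psi(d/24)$, so that $0<\sigma\le d^2\le1/4$.

**Case I.** Suppose that $|a-b|\ge d/2$. Then (3.10) gives $\Delta_V(x,y)\ge R^2d^2/8\ge\sigma$.

**Case II.** Suppose that $|a-b|<d/2$. We claim that $G$ contains the strip
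$$\{(s,t):5/2\le s\le3,\ \alpha(s)\le t<\alpha(s)+\sigma\},$$
whose area is $\sigma/2$. By (3.10), this proves (3.9).

Take $(s,t)$ in the strip. Since $|\alpha(s)-s|\le Rd\le1/4$, we have $9/4\le t\le7/2$. In particular $(s,t)\in\Omega\setminus S_1$. The points $u=x/s$ and $v=y/t$ lie in $\frac12Q$ and have norms in $[1/4,1/2]$, so they belong to $Y_1$.

Put $\lambda=s/t$ and $e=\|x-\lambda y\|=s\|u-v\|$. Then
$$|1-\lambda|\,b\le|b-a|+|a-\lambda b|\le d/2+e,$$
and so $d\le e+|1-\lambda|\,b\le2e+d/2$. Hence $\|u-v\|\ge d/12$, and Lemma 3.4 gives
$$\min\{\alpha(s)/t,\ \beta(t)/s\}\le1-\sigma .$$
But $\alpha(s)/t>1-\sigma/t>1-\sigma$. Therefore $\beta(t)<s$, that is, $(s,t)\notin S_2$. The claim follows. $\square$

**Lemma 3.7.** *Under Assumption 3.1, there is a positively homogeneous monotone operator $V:E\to E^*$ that satisfies (3.7) on $E$, and satisfies (3.9) for all $x,y\in Q$ obeying (3.8).*

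*Proof.* For $x\in F$, extend $V_Fx$ to $E$ with the same norm. For $x\notin F$, put $V_Fx=0$. Order the finite-dimensional subspaces by inclusion. The net $(V_F)$ lies in $\prod_{x\in E}R^2\|x\|B_{E^*}$, which is compact for the product of the weak\* topologies. Each required property is a family of closed conditions, each involving finitely many vectors. By Lemma 3.6, every cluster point has these properties. $\square$

We can now prove the main theorems.

**Theorem 3.8.** *Let $C$ be a nonempty closed convex subset of a real Banach space $E$, let $\psi$ be a modulus, and let $A:C\to E^*$ be $\psi$-pseudomonotone. For every bounded set $C_0\subset C$ there are $c>0$ and a monotone operator $W:E\to E^*$ of linear growth such that*
$$\Delta_W(x,y)\ge\psi(c\|x-y\|)\quad\text{for all }x,y\in C_0.$$

*Proof.* We may assume that $C$ has more than one point. By Baire's theorem, there are $M>0$ and an open ball $U$ meeting $C$ such that $\{x\in C\cap U:\|Ax\|\le M\}$ is dense in $C\cap U$.

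There are $x_0,x_1\in C\cap U$ with $\langle Ax_0,x_1-x_0\rangle>0$. Indeed, $C\cap U$ contains a nondegenerate segment. If there were no such pair, then at every inner point of this segment $A$ would annihilate its direction. Two distinct inner points would then violate $\psi$-pseudomonotonicity.

Put $r=\|x_1-x_0\|$. Change variables by $x\mapsto(x-x_0)/r$, divide $A$ by $M$, and keep the same names. Then $x_0=0$, $\|x_1\|=1$, and the modulus becomes
$$\psi_0(t)=\frac{\psi(rt)}{rM}.$$
By enlarging $M$ beforehand, we may assume that $\psi_0(t)\le t^2$ on $[0,1]$. Let
$$O=\{x\in C\cap U:\langle A0,x\rangle>0\},\qquad Q=\overline O,\qquad D=\{x\in O:\|Ax\|\le1\}.$$
The set $O$ is bounded, convex and relatively open in $C$, so $D$ is dense in $Q$. It contains $tx_1$ for $0<t\le1$, so $0\in Q$. Pseudomonotonicity applied to the pair $0,x$ gives N2. Thus Assumption 3.1 holds with $\psi_0$. Let $V$ be given by Lemma 3.7.

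For $\theta\in(0,1]$, the map $h(x)=x_1+\theta(x-x_1)$ sends $C$ into $C$. Choose $\theta$ so small that $h(C_0)\subset O\cap B(x_1,1/(8R))$. Any two points of $h(C_0)$ then satisfy (3.8). The operator $V\circ h$ is monotone on $E$ and has linear growth. For $x,y\in C_0$,
$$\Delta_{V\circ h}(x,y)=\frac1\theta\Delta_V(h(x),h(y))\ge\frac1{2\theta rM}\,\psi\Big(\frac{\theta r\|x-y\|}{24}\Big).$$
Returning to the original variables and multiplying by a positive constant gives the theorem with $c=\theta/24$. $\square$

**Theorem 3.9.** *For a nonempty closed convex subset $C$ of a real Banach space $E$, the following are equivalent.*

(a) *There is an admissible strongly pseudomonotone bifunction on $C$.*

(b) *There is a strongly pseudomonotone operator $A:C\to E^*$.*

(c) *There is a monotone operator $W:E\to E^*$ of linear growth that is strongly monotone on $C$.*

(d) *There is $K>0$ such that, for all $n$, all $x_1,\dots,x_n\in C$ and all $c_{ij}=c_{ji}\ge0$,*

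$$\sum_{i,j}c_{ij}\|x_i-x_j\|^2\le K\sum_i(1+\|x_i\|)\Big\|\sum_jc_{ij}(x_i-x_j)\Big\|. \tag{3.11}$$

*Proof.* (a)$\Leftrightarrow$(b). Let $g$ be as in (1.2). If $\langle g(x),y-x\rangle\ge0$, then $f(x,y)\ge0$, and so
$$\langle g(y),x-y\rangle\le f(y,x)\le-\gamma\|x-y\|^2 .$$
Thus $g$ is strongly pseudomonotone. Conversely, take $f(x,y)=\langle Ax,y-x\rangle$.

(b)$\Rightarrow$(c). Translate so that $0\in C$, and put $Q=C\cap2B_E$. Theorem 3.8 gives a monotone operator $W_0$ of linear growth with $\Delta_{W_0}(x,y)\ge\|x-y\|^2$ on $Q$. Subtracting a constant, we arrange that $W_00=0$.

For large $M\ge1$, the operator $W_0/M$ satisfies Assumption 3.1 with $D=Q$ and $\psi(t)=t^2/M$. Let $V$ be given by Lemma 3.7, and put $\kappa=1/(1152M)$.

Let $w\in C$ with $\|w\|\ge1$, and let $x,y\in C$ lie within $\|w\|/(8R)$ of $w$. Then $x/\|w\|$ and $y/\|w\|$ belong to $Q$ and satisfy (3.8). By (3.9) and homogeneity,

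$$\Delta_V(x,y)\ge\kappa\|x-y\|^2. \tag{3.12}$$

Near points $w\in C$ with $\|w\|<1$, the same estimate holds on $C$ for $W_0$. Since both operators are monotone, $W=W_0+V$ satisfies it in a relative neighbourhood of every point of $C$.

Given $x,y\in C$, put $z_k=x+\frac kn(y-x)$. By compactness of the segment, for large $n$ the local estimate applies to each pair $z_{k-1},z_k$. Hence
$$\Delta_W(x,y)=n\sum_{k=1}^n\Delta_W(z_{k-1},z_k)\ge\kappa\|x-y\|^2 .$$

(c)$\Rightarrow$(d). This follows from (2.1).

(d)$\Rightarrow$(b). Fix distinct $x_1,\dots,x_n\in C$, with $n\ge2$. As the $\xi_i$ range over $\frac K2(1+\|x_i\|)B_{E^*}$, the arrays
$$\big(\langle\xi_i-\xi_j,x_i-x_j\rangle-\|x_i-x_j\|^2\big)_{i<j}$$
form a compact convex set. Suppose that it misses the nonnegative orthant. Separation gives $c_{ij}=c_{ji}\ge0$ such that, for all these $\xi_i$,
$$2\sum_i\Big\langle\xi_i,\sum_jc_{ij}(x_i-x_j)\Big\rangle<\sum_{i,j}c_{ij}\|x_i-x_j\|^2 .$$
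The maximum of the left side is attained and equals the right side of (3.11), a contradiction.

So on every finite subset of $C$ there is an operator with $\|Ax\|\le\frac K2(1+\|x\|)$ and $\Delta_A(x,y)\ge\|x-y\|^2$. Tychonoff's theorem gives such an operator on all of $C$. It is strongly pseudomonotone. $\square$

When these conditions hold, take $W$ from (c) and $x_0\in C$. Then $f(x,y)=\langle Wx-Wx_0,y-x\rangle$ satisfies all of A1–A4 in [13]. It is continuous and affine in $y$ and strongly pseudomonotone on $C$, the point $x_0$ solves (1.1), and its subgradients are bounded on bounded sets.

*Remark* 3.10. The operator $W$ cannot in general be found by rescaling $A$. On $\mathbb R^2=\mathbb C$, let $Ax=(1+i)x$ for $|x|<1$ and $Ax=x$ for $|x|\ge1$. This operator is strongly monotone on each of the two regions. If $|x|<1\le|y|$, then $\langle Ay,y-x\rangle\ge|x-y|^2/2$. So $A$ is strongly pseudomonotone.

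Suppose that $\lambda A$ is monotone for some function $\lambda>0$, and put $x_t=(1-t^2)e^{-it}$. As $t\downarrow0$,
$$\langle Ax_t,1-x_t\rangle=t+O(t^2),\qquad\langle A1,1-x_t\rangle=O(t^2).$$
Monotonicity for the pair $x_t,1$ forces $\lambda(x_t)\to0$. Monotonicity for the pair $x_t,1/2$ then gives $\lambda(1/2)/4\le0$ in the limit, which is impossible.

## 4. Applications

We say that $C$ has *property* (P) if it satisfies the conditions of Theorem 3.9. This property passes to nonempty closed convex subsets. It is unaffected by translations, dilations and equivalent renormings.

For $\epsilon\in\{-1,1\}^n$, let $\epsilon^k$ be obtained by changing the $k$th sign, and let $\mathbb E$ denote the average over $\epsilon$. As a special case of (2.1),

$$\mathbb E\sum_kc_k\Delta_W(x_\epsilon,x_{\epsilon^k})=2\,\mathbb E\Big\langle Wx_\epsilon,\sum_kc_k(x_\epsilon-x_{\epsilon^k})\Big\rangle. \tag{4.1}$$

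We also use the classical Riesz products $\rho_\epsilon=\prod_{k=1}^n(1+\epsilon_kr_k/2)$, where the $r_k$ are the Rademacher functions on $(0,1)$. They are probability densities, and

$$\|\rho_\epsilon-\rho_{\epsilon^k}\|_1=1,\qquad\Big\|\sum_k(\rho_\epsilon-\rho_{\epsilon^k})\Big\|_1\le\sqrt{4n/3}. \tag{4.2}$$

Indeed, under the density $\rho_\epsilon$ the functions $(\rho_\epsilon-\rho_{\epsilon^k})/\rho_\epsilon$ are independent. They take the values $2/3$ and $-2$ with probabilities $3/4$ and $1/4$, so they have mean $0$ and variance $4/3$.

### 4.1. Feasible sets with an interior point

This case includes the intersections of sub-level sets used in [13] whenever they have a Slater point.

**Theorem 4.1.** *Suppose that $C$ has an interior point. Then $C$ has* (P) *if and only if there is a positively homogeneous, strongly monotone operator $V:E\to E^*$ with*
$$\langle Vx,x\rangle=\|x\|^2,\qquad\|Vx\|\le2\|x\|.$$
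*In that case $E$ has cotype $2$ and type larger than $1$. Furthermore:*

(i) *if $E$ is isomorphic to a Banach lattice, then* (P) *holds if and only if $E$ has an equivalent 2-uniformly convex and uniformly smooth norm;*

(ii) *if $E$ is a UMD space, then* (P) *holds if and only if $E$ has an equivalent 2-uniformly convex norm.*

*Proof.* Such a $V$ clearly gives (P). Conversely, assume (P) and arrange that $2B_E\subset C$. In the proof of (b)$\Rightarrow$(c) we then have $Q=2B_E$, so (3.12) holds near every nonzero $w\in E$. By subdivision it holds whenever the segment $[x,y]$ avoids $0$. If the segment contains $0$, then (3.7) gives $\Delta_V(x,y)=\frac12R^2\|x-y\|^2$. Thus $2R^{-2}V$ has the stated properties. Rename it $V$, and let $\kappa$ be its constant of strong monotonicity.

Taking $x_\epsilon=\sum_k\epsilon_kx_k$ and $c_k=1$ in (4.1) gives
$$\kappa\sum_k\|x_k\|^2\le\mathbb E\|x_\epsilon\|^2,$$
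which is cotype $2$.

Suppose that $E$ has no type larger than $1$. The $\rho_\epsilon$ lie in an isometric copy of $\ell_1^{2^n}$. By Lemma 2.4(a), there is a linear map $S$ from this copy into $E$ with $\|x\|_1\le\|Sx\|\le2\|x\|_1$. With $x_\epsilon=S\rho_\epsilon$, (4.1) and (4.2) give $\kappa n\le16\sqrt{4n/3}$. This is false for large $n$.

Statements (i) and (ii) now follow from Lemmas 2.1 and 2.4. $\square$

### 4.2. Boxes, order intervals and densities

**Theorem 4.2.** (i) *Let $E=\ell_q$ with $2\le q<\infty$ and $q'=q/(q-1)$, or let $E=c_0$ and $q'=1$. For a nonnegative $a\in E$, the compact box $\{x:|x_k|\le a_k\text{ for all }k\}$ has* (P) *if and only if $\sum_ka_k^{q'}<\infty$.*

(ii) *The set of probability densities in $L^1(0,1)$ carries no $\psi$-pseudomonotone operator, for any modulus $\psi$.*

(iii) *Let $1\le q<\infty$. In $L^q(0,1)$, the order interval $\{0\le x\le1\}$ has* (P) *if and only if $q\le2$. The positive cone has* (P) *if and only if $1<q\le2$.*

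*Proof.* (i) If $a\in\ell_{q'}$, then $Ax=x$ maps the box into $E^*$. It is strongly monotone because $\|\cdot\|_2\ge\|\cdot\|_E$.

Conversely, take $W$ from Theorem 3.9(c). Apply (4.1) with $x_\epsilon=\sum_{k\le n}\epsilon_ka_ke_k$ and $c_k\ge0$. Since $W$ is bounded on the box,
$$\sum_{k\le n}c_ka_k^2\le K'\|(c_ka_k)_{k\le n}\|_E ,$$
with $K'$ independent of $n$ and of $(c_k)$. By duality, $a\in\ell_{q'}$.

(ii) Otherwise Theorem 3.8 gives $c>0$ and an operator $W$, bounded by some $M$ on the densities, for which (4.1) and (4.2) yield $n\psi(c)\le2M\sqrt{4n/3}$ for all $n$. This is impossible.

(iii) For $q\le2$, the operator $Ax=x$ is strongly monotone on the order interval. Conversely, suppose that the interval has (P). Divide $(0,1)$ into equal intervals $I_1,\dots,I_n$, and put $x_\epsilon=\frac12(1+\sum_k\epsilon_k\mathbf 1_{I_k})$. Then (4.1) shows that $n^{1-2/q}$ is bounded, so $q\le2$.

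The positive cone contains the order interval and, for $q=1$, the densities. So it can have (P) only when $1<q\le2$. For these $q$, Lemma 2.1 applies. $\square$

Admissibility matters here. If $a\in\ell_2\setminus\ell_{q'}$, then $\sum_kx_k(y_k-x_k)$ is a strongly pseudomonotone bifunction on the box in (i). By the theorem, it cannot have subgradients in $E^*$ at every point of the diagonal.

### 4.3. Lipschitz conditions

The lower bound on the step sizes in [13, Lemma 3.2] is the usual one for a Lipschitz continuous selection $g$. The following extension of the theorem of Borchard and Wachsmuth [3] shows how restrictive that property is.

**Theorem 4.3.** *If a Lipschitz strongly pseudomonotone operator $A$ exists on an open ball of $E$, then $E$ is isomorphic to a Hilbert space.*

*Proof.* Let $L$ be a Lipschitz constant, and assume $E\ne\{0\}$. The operator has at most one zero. After a translation we may therefore suppose that $0$ lies in the ball and $A0\ne0$. Put $Z=\ker A0$, and choose $e$ with $\langle A0,e\rangle=1$.

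Fix $\varepsilon\in(0,1)$. For $x,y\in Z$ close to $0$, put $h=y-x$ and $\tau=\langle Ax,h\rangle/\langle Ax,e\rangle$. Since $\langle Ax,h\rangle=\langle Ax-A0,h\rangle$, we have $\|\tau e\|\le\varepsilon\|h\|$ in a small enough neighbourhood of $0$. The point $y'=y-\tau e$ lies in the ball and satisfies $\langle Ax,y'-x\rangle=0$. Hence $\Delta_A(x,y')\ge\gamma\|y'-x\|^2$, and
$$\Delta_A(x,y)\ge\big(\gamma(1-\varepsilon)^2-L\varepsilon(2+\varepsilon)\big)\|h\|^2\ge\frac\gamma2\|h\|^2$$
if $\varepsilon$ is small.

Let $F\subset Z$ be finite-dimensional. By Rademacher's theorem, $x\mapsto Ax|_F$ is differentiable at some point of $F$ in this neighbourhood. Its derivative defines a quadratic form on $F$ lying between $\frac\gamma2\|\cdot\|^2$ and $L\|\cdot\|^2$. A pointwise cluster point of these forms, as $F$ increases, gives an equivalent Hilbert norm on $Z$. Finally, $E=Z\oplus\mathbb Re$. $\square$

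*Remark* 4.4. The Lipschitz-type condition of [6] has no such effect. In any 2-uniformly convex space, with the notation of Lemma 2.1, put
$$\omega(x,y)=\inf_{w\in E}\{\phi(y,w)+\nu\|w-x\|^2\},\qquad f(x,y)=\|y\|^2-\|x\|^2-\omega(x,y).$$
Then $\frac\nu2\|x-y\|^2\le\omega(x,y)\le\nu\|x-y\|^2$. The function $f(x,\cdot)$ is a supremum of continuous affine functions, and the choice $w=x$ gives (1.2) with $g=2J$. The bounds on $\omega$ give
$$f(x,y)+f(y,x)\le-\nu\|x-y\|^2,$$
$$f(x,y)+f(y,z)\ge f(x,z)-\nu\|x-y\|^2-\nu\|y-z\|^2 .$$
So $f$ is admissible, strongly pseudomonotone and of Lipschitz type.

## 5. Conclusion

A closed convex subset of a real Banach space carries an admissible strongly pseudomonotone bifunction exactly when it carries a strongly monotone operator, and inequality (3.11) decides when this happens. For Banach lattices and feasible sets with an interior point, the geometric hypothesis of [13] follows, up to renorming, from the hypotheses on the bifunction. We make no such renorming claim for general Banach spaces. The construction proves existence and is not itself a numerical method.
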